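# The critical restart constant of a hybrid CG algorithm on quadratics with one outlying eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CR method of Souli, Ziadi, Bencherif-Madani and Khudhur combines the RMIL and hSM conjugate gradient parameters and restarts when $|g_k^Tg_{k-1}|\ge\nu\|g_k\|^2$, with $\nu=0.2$. We ask how large $\nu$ may be. The setting is exact line search on strictly convex quadratics with one outlying large eigenvalue. The answer is the real root $q=0.7548\ldots$ of $q^3+q^2=1$. Fix a small accuracy and a sufficiently large bound on the condition number of the rest of the spectrum. Then, as the full condition number $\kappa$ grows, the worst-case number of iterations is bounded for $\nu<q$, of order $\log\kappa$ for $\nu=q$, and of order $\kappa$ for $\nu>q$. The upper bounds hold in every dimension and from every initial point. The lower bounds hold in three variables.

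*Keywords:* Hybrid conjugate gradient, Powell restart, Outlying eigenvalue, Iteration complexity.

*AMS Subject Classification 2010:* 90C30, 65K05, 65F10.

## 1 Introduction

We study the model problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12(x-x^*)^TA(x-x^*),\tag{P}$$
where $A$ is symmetric positive definite. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method takes the steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$
With exact line searches, the classical formulas for $\beta_k$ all reduce on (P) to the method of Hestenes and Stiefel [6]. This is not true of the parameters of Rivaie et al. [10] (see also Dai [4]) and Sulaiman et al. [12],
$$\beta_k^{RMIL}=\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2},\qquad \beta_k^{hSM}=\frac{g_k^T(g_k+g_{k-1})}{\|d_{k-1}\|^2}.$$
The CR method of Souli et al. [11] uses a convex combination of these two. It returns to $d_k=-g_k$ whenever Powell's test [9]
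$$|g_k^Tg_{k-1}|\ge\nu\|g_k\|^2\tag{2}$$
holds, with the customary value $\nu=0.2$. For a classical method on (P), successive gradients are orthogonal and the value of $\nu>0$ is irrelevant. For CR the test can hold even on (P). It is therefore natural to ask what the test achieves there, and for which values of $\nu$.

We answer this question when the spectrum of $A$ lies in $[\mu,\ell]\cup\{L\}$ with $L>\ell$, as happens when one linear constraint is heavily penalized. Put $\chi=\ell/\mu$ and $\kappa=L/\mu$. Linear CG is known to cope well with such an outlier [2]. The closest earlier result is due to Luenberger [8]: linear CG restarted every two steps has a rate that depends on $\chi$ alone. His argument needs conjugate directions and a prescribed cycle length, and CR guarantees neither.

Other related work includes Akaike's analysis of the zigzag of steepest descent [1] and the study of CG with a fixed restart length by Colbrook et al. [3]. Das Gupta et al. [5] bound the worst case of classical nonlinear CG methods without restarts. Kuruzov et al. [7] give a slow orbit of the plane-search form of CG on a quadratic with two eigenvalues, which they enter through a nonquadratic perturbation. We know of no earlier result that identifies a critical value of $\nu$ for the rate of convergence.

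Let $q=0.754877\ldots$ be the real root of
$$q^3+q^2=1,$$
that is, the reciprocal of the plastic number. Let $N(\varepsilon)$ be the first $k$ with $f(x_k)\le\varepsilon f(x_0)$. For CR with exact line searches on the quadratics just described, we prove the following.

- The hybridization weight is always zero, so CR is RMIL with the test (2).
- If $0<\nu<q$, then $N(\varepsilon)=O_\nu(\chi\log(1/\varepsilon))$, whatever the size of $L$. This covers the published value $0.2$.
- If $\nu=q$, then $N(\varepsilon)=O(\chi(\chi+\log\kappa)\log(1/\varepsilon))$. For small $\varepsilon$, there are problems with bounded $\chi$ that need $\Omega(\log\kappa)$ iterations.
- If $\nu>q$, then $N(\varepsilon)=O(\kappa\log(1/\varepsilon))$. For small $\varepsilon$ and large $\kappa$, this order is attained by problems with bounded $\chi$ on which the test never holds.

Section 2 states the algorithm. Section 3 proves the upper bounds and Section 4 constructs the slow problems. Section 5 concludes.

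## 2 The algorithm with a free restart constant

The CR direction of [11] is
$$d_k=-g_k+\beta_k(d_{k-1}-\rho_kg_k),\qquad \beta_k=(1-\theta_k)\beta_k^{RMIL}+\theta_k\beta_k^{hSM},\tag{3}$$
where $\rho_k=d_{k-1}^Tg_k/\|g_k\|^2$. The weight $\theta_k$ aims at the conjugacy condition $y_{k-1}^Td_k=0$. It is the point of $[0,1]$ nearest to
$$\frac{\zeta_k-\beta_k^{RMIL}\lambda_k}{\eta_k\lambda_k},\tag{4}$$
where $\zeta_k=y_{k-1}^Tg_k$, $\lambda_k=y_{k-1}^T(d_{k-1}-\rho_kg_k)$ and $\eta_k=2g_k^Tg_{k-1}/\|d_{k-1}\|^2$. If $\eta_k\lambda_k=0$, then $\theta_k=0$.

**Algorithm 1** The CR($\nu$) algorithm.

0. Choose $x_0$ and $\nu>0$. Put $d_0=-g_0$ and $k=0$. The run ends as soon as a gradient vanishes.
1. Let $\alpha_k$ minimize $f(x_k+\alpha d_k)$. Put $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one.
2. If (2) holds, put $\beta_k=0$ and $d_k=-g_k$. Otherwise use (3) and (4). Return to Step 1.

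An index $k$ is a *restart* if $k=0$ or if (2) holds. The letters $c$ and $K$ denote positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ and $\asymp$ are also absolute.

## 3 The hybridization weight and the rate of convergence of CR($\nu$)

### 3.1 The hybridization weight

**Assumption 1.** *The iterates are generated by Algorithm 1 on problem (P).*

Exact line searches give $g_k^Td_{k-1}=0$. Hence $\rho_k=0$ and the method has the form (1). While the gradients are nonzero, put
$$m_k=\|g_k\|^2,\qquad G_k=\frac{m_k}{m_{k-1}},\qquad r_k=-\frac{g_k^Tg_{k-1}}{m_k},\qquad \omega_k=r_k\sqrt{G_k},$$
$$C_k=\frac{(d_k^TAd_{k-1})^2}{(d_k^TAd_k)(d_{k-1}^TAd_{k-1})},\qquad E_k=2f(x_k)=g_k^TA^{-1}g_k.$$
The test (2) reads $|r_k|\ge\nu$. We have $|\omega_k|\le1$, $C_k\le1$, $\|d_k\|^2\ge m_k$ and
$$g_k^Td_k=-m_k,\qquad \alpha_kd_k^TAd_k=m_k,\qquad \Delta_k:=E_k-E_{k+1}=\alpha_km_k.$$

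**Lemma 1.** *Under Assumption 1, $r_k\ge0$ and $\theta_k=0$ for all $k\ge1$. If $k-1$ is a restart, then $k$ is not a restart and $C_k=0$.*

*Proof.* From $g_k=-d_k+\beta_kd_{k-1}$ and the symmetry of $A$,
$$g_{k+1}^Tg_k=\beta_k\,y_k^Td_{k-1}=\beta_k\frac{\alpha_k}{\alpha_{k-1}}\,y_{k-1}^Td_k.\tag{5}$$
If $k$ is a restart, then $r_{k+1}=0$. In particular $r_1=0$.

Suppose that $r_k\ge0$. Then $\eta_k\le0$ and $\lambda_k=m_{k-1}>0$. The numerator of (4) equals $(1+r_k)m_k(1-m_{k-1}/\|d_{k-1}\|^2)\ge0$. Thus $\theta_k=0$. If $k$ is not a restart, then $\beta_k=(1+r_k)m_k/\|d_{k-1}\|^2>0$ and
$$y_{k-1}^Td_k=-(1+r_k)m_k\Big(1-\frac{m_{k-1}}{\|d_{k-1}\|^2}\Big)\le0.\tag{6}$$
So (5) gives $r_{k+1}\ge0$, which completes the induction. Finally, if $k-1$ is a restart, then $r_k=0<\nu$ and (6) vanishes. □

If $k$ is not a restart, then
$$\|d_k\|^2=m_k+\frac{(1+r_k)^2m_k^2}{\|d_{k-1}\|^2},\tag{7}$$
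and we define
$$X_k=\frac{m_k}{\|d_k\|^2-m_k}>0,\qquad V_k=\frac{m_{k+1}^4\,m_k\,X_k^2}{\alpha_k}.$$

**Lemma 2.** *Under Assumption 1, suppose that neither $k-1$ nor $k$ is a restart. Then $g_{k+1}\ne0$ and*
$$(1+r_k)^2G_k=\frac{1+X_{k-1}}{X_{k-1}X_k},\tag{8}$$
$$\alpha_k=\alpha_{k-1}\,C_kX_kX_{k-1}(1+X_{k-1}),\tag{9}$$
$$r_{k+1}G_{k+1}=C_kX_{k-1},\tag{10}$$
$$\frac{V_k}{V_{k-1}}=\frac{C_k^3}{r_{k+1}^4(1+r_k)^2}.\tag{11}$$

*Proof.* Equation (8) is (7) with $\|d_{k-1}\|^2=m_{k-1}(1+X_{k-1})/X_{k-1}$. By (6),
$$\alpha_{k-1}d_k^TAd_{k-1}=-\frac{(1+r_k)m_k}{1+X_{k-1}},\qquad\text{so}\qquad C_k=\frac{\alpha_k}{\alpha_{k-1}}\,\frac{(1+r_k)^2G_k}{(1+X_{k-1})^2}.$$
With (8), this gives (9). Since $\beta_k(1+r_k)=1/X_k$, equation (5) yields
$$-\frac{g_{k+1}^Tg_k}{m_k}=\frac{\alpha_k}{\alpha_{k-1}X_k(1+X_{k-1})}>0.$$
Hence $g_{k+1}\ne0$ and (10) holds. To obtain (11), substitute (8)–(10) into $V_k/V_{k-1}=G_{k+1}^4G_kX_k^2\alpha_{k-1}/(X_{k-1}^2\alpha_k)$. □

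Identity (11) is the source of the number $q$. If $C_k$ is close to $1$ and the ratios $r_k$ stay below some $\nu<q$, then $V_k$ grows geometrically.

For $x,y>0$ and $z\le1$, define
$$R(x,y)=\sqrt{\frac{1+x}{xy}},\qquad W(x,z)=\sqrt{\frac{1-z}{1+x-z}},\qquad F(x,y,z)=W(R-W).$$
Suppose that $k+1$ is not a restart either. Then (8) gives $\sqrt{G_{k+1}}+\omega_{k+1}=R(X_k,X_{k+1})$, and (10) gives
$$C_kX_{k-1}=\omega_{k+1}\big(R(X_k,X_{k+1})-\omega_{k+1}\big),\qquad r_{k+1}=\frac{\omega_{k+1}^2}{C_kX_{k-1}}.\tag{12}$$
Note that $F(x,y,0)=(xy)^{-1/2}-(1+x)^{-1}$. At $(q,q,0)$ we have $F=q$, $F_x=-a$ and $F_y=-b$, where
$$a=\frac1{2q^2}-q^4=0.552\ldots,\qquad b=\frac1{2q^2}=0.877\ldots.$$

### 3.2 The rate of convergence

**Assumption 2.** *The largest eigenvalue of $A$ is $L$, of any multiplicity. The other eigenvalues lie in $[\mu,\ell]$, where $0<\mu\le\ell<L$. We write $\chi=\ell/\mu$ and $\kappa=L/\mu$.*

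Every $g_k$ and $d_k$ is a polynomial in $A$ applied to $g_0$. Their components in the eigenspace of $L$ are therefore multiples of one unit vector $v$. Let $P$ be the orthogonal projection onto the sum of the other eigenspaces, and put
$$u_k=Pg_k,\qquad \sigma_k=\frac{d_k^TAPd_k}{d_k^TAd_k}\le\frac{\ell\alpha_k\|d_k\|^2}{m_k}.\tag{13}$$

**Lemma 3.** *Under Assumptions 1 and 2,*
$$C_k\ge1-4\max\{\sigma_{k-1},\sigma_k\},\qquad \|u_{k+1}-u_k\|^2\le\ell\sigma_k\Delta_k,\tag{14}$$
$$(1-\sigma_k)L\alpha_k\le\frac{\|y_k\|^2}{m_k}\le L\alpha_k,\tag{15}$$
$$\Delta_k\ge m_k/L\ge E_k/\kappa.\tag{16}$$
*If $g_{k+1}\ne0$, the middle term of (15) equals $1+(1+2r_{k+1})G_{k+1}$.*

*Proof.* Split $d_{k-1}$ and $d_k$ along $v$ and the range of $P$. The modulus of their cosine in the $A$ inner product is at least $1-2\max\{\sigma_{k-1},\sigma_k\}$, which bounds $C_k$. Since $y_k=\alpha_kAd_k$,
$$(v^Ty_k)^2=L(1-\sigma_k)\Delta_k,\qquad \|Py_k\|^2\le\ell\sigma_k\Delta_k.$$
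This proves the rest of (14) and (15). By Lemma 1, $\|y_k\|^2\ge m_k$, and (16) follows. The last statement is the expansion of $\|g_{k+1}-g_k\|^2$. □

Fix $0<\delta\le10^{-4}$. We call step $k$ *slow* if $\Delta_k\le\delta^2\|u_k\|^2/\ell$. A step that is not slow satisfies, by (16),
$$E_k\le\frac{\|u_k\|^2}{\mu}+\frac{m_k}{L}\le(\chi\delta^{-2}+1)\Delta_k.\tag{17}$$
It remains to bound the number of consecutive slow steps.

**Lemma 4.** *Let Assumptions 1 and 2 hold with $\nu\le q$, and let the steps $j,\dots,J$ be slow. Then none of $j+1,\dots,J-1$ is a restart. For the inner indices $j+6\le k\le J-6$ we have $C_k\ge1-\delta$ and*
$$m_k\asymp\|u_k\|^2,\qquad X_k\asymp1,\qquad L\alpha_k\asymp1,\qquad V_k\asymp L\|u_k\|^{10}.\tag{18}$$

*Proof.* By (14), a slow step satisfies
$$\|u_{k+1}-u_k\|\le\delta\|u_k\|.\tag{19}$$
For $j<k\le J$, whether or not $k$ is a restart, (7) and (19) give
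$$\frac{\|d_k\|^2}{m_k^2}\le\frac1{m_k}+\frac4{m_{k-1}}\le\frac6{\|u_k\|^2}.$$
Thus $\sigma_k\le6\delta^2$ by (13), and $C_k\ge1-\delta$ for $j+2\le k\le J$. Lemma 1 now excludes the stated restarts.

The main task is to bound $h_k=|v^Tg_k|$. Fix $k$ with $j+4\le k\le J-4$, and scale so that $\|u_k\|=1$. By (19), the inner products among $u_{k-2},\dots,u_{k+3}$ differ from $1$ by at most $0.001$. Since $r_{i+1}\ge0$, in this range of indices
$$|m_i-h_i^2-1|\le0.001,\qquad |r_{i+1}m_{i+1}-h_ih_{i+1}+1|\le0.001.\tag{20}$$
As $r_{i+1}<0.755$, it follows that $h_ih_{i+1}\le1.77+0.755h_{i+1}^2$. For $h_i\ge12$ this inequality fails at $h_{i+1}=2/h_i$ and at $h_{i+1}=1.3h_i$. By convexity it also fails between these values. Hence
$$h_i\ge12\quad\Longrightarrow\quad h_{i+1}<2/h_i\ \text{ or }\ h_{i+1}>1.3h_i.\tag{21}$$

Suppose that $h_i\ge12$ and the first alternative occurs, for some $k\le i\le k+2$. Then $r_{i+1}m_{i+1}\le0.78$, so (10) gives $1/X_{i-1}\ge1.28m_i$. On the other hand, (8) gives
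$$X_{i-1}^{-1/2}\le\sqrt{G_{i-1}}+\omega_{i-1}\le1.001\sqrt{m_{i-1}}+1.$$
Since $\sqrt{m_i}\ge12$, we obtain $\sqrt{m_{i-1}}\ge1.04\sqrt{m_i}$. So $h_{i-1}>h_i\ge12$, which contradicts (21) at $i-1$.

Consequently $h_k\ge12$ would force $h_{i+1}>1.3h_i$ for $i=k,k+1,k+2$. Then (10) and (20) would give $X_k,X_{k+1}\ge1.25$ and $G_{k+1}>1.6$. But (8) would give $G_{k+1}\le(1+1/X_k)/X_{k+1}\le1.44$. Therefore
$$m_k\le145\|u_k\|^2\qquad(j+4\le k\le J-4).$$

For an inner index $k$, it follows that $G_k,G_{k+1},G_{k+2}\asymp1$. Now (8) gives $X_k\ge1/(4G_k)$, equation (10) gives $X_k\le G_{k+2}/C_{k+1}$, and (15) gives $L\alpha_k\asymp1$. The estimate of $V_k$ follows from its definition. □

The next lemma serves both for the critical case and for the lower bounds.

**Lemma 5.** *There is an absolute constant $\gamma>0$ with the following property. Suppose that*
$$|\xi_{k-1}+a\xi_k+b\xi_{k+1}|\le(\gamma+\gamma_k)(|\xi_k|+|\xi_{k+1}|)+e_k\qquad(j<k\le M),$$
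*where $\gamma_k,e_k\ge0$ and $\sum\gamma_k=O(1)$. Then*
$$|\xi_j|=O\Big(0.95^{M-j}(|\xi_M|+|\xi_{M+1}|)+\max_{j<k\le M}e_k\Big).$$

*Proof.* Since $a^2<4b$, the matrix $\begin{pmatrix}-a&-b\\1&0\end{pmatrix}$ has two nonreal eigenvalues of modulus $\sqrt b<0.94$. Choose a norm on $\mathbb R^2$ in which its operator norm is $\sqrt b$, and let $s_k$ be the norm of $(\xi_k,\xi_{k+1})$. For small enough $\gamma$,
$$s_{k-1}\le0.95\exp(K\gamma_k)\,s_k+Ke_k.$$
Iterating this inequality proves the claim. □

We can now prove the upper bounds.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $0<\varepsilon\le1/2$. In every dimension and for every $x_0$,*
$$N(\varepsilon)\le K\log\frac1\varepsilon\times\begin{cases}(q-\nu)^{-3}\chi,&0<\nu<q,\\ \chi(\chi+\log\kappa),&\nu=q,\\ \kappa,&\nu>q.\end{cases}$$

*Proof.* The third bound follows from (16).

*The case $\nu<q$.* Take $\delta=10^{-4}(q-\nu)$, and note that $\nu^2+\nu^3\le1-(q-\nu)$. Consider a run of slow steps. By (11) and (19), from one inner index to the next the quantity $V_k/\|u_k\|^{10}$ is multiplied by at least
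$$\frac{(1-\delta)^3}{(1+\delta)^{10}(\nu^2+\nu^3)^2}\ge\exp(q-\nu).$$
By (18), the run has length at most $K/(q-\nu)$. Together with (17), this proves the first bound.

*The case $\nu=q$.* Take $\delta=10^{-4}$, $t=\ell/L$ and
$$M=\lceil K_0(\chi+\log(1/t))\rceil,$$
where $K_0$ is a large absolute constant. The implied constants below do not depend on $K_0$. If $Mt>1$, then $\kappa<\chi M$ and (16) suffices. So let $Mt\le1$. By (17), it is enough to show that no run of slow steps has $M+2$ inner indices.

Suppose that one does, and renumber these indices $0,\dots,M+1$. By (13), (14) and (18),
$$1-C_k=O(t),\qquad \|u_k-u_{k-1}\|=O(t)\|u_{k-1}\|\qquad(1\le k\le M+1).\tag{22}$$
Fix an absolute constant $\lambda\in(0.95,1)$ that bounds all the numbers $(1+X_k)^{-1/2}$ and $X_k/(1+X_k)$.

We first show that the motion is nearly planar. Let $\psi_k$ be the distance of $d_k/\|d_k\|$ from the plane $\operatorname{span}(v,u_k)$, which contains $g_k$. Since $\beta_k\|d_{k-1}\|/\|d_k\|=(1+X_k)^{-1/2}$, relations (1) and (22) give $\psi_k\le\lambda\psi_{k-1}+O(t)$. Hence $\psi_k=O(\lambda^k+t)$.

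The lines through $g_k$ and $d_k$ form an angle bounded away from zero, because $X_k\asymp1$. So the distance $\psi'_k$ of $g_{k+1}/\|g_{k+1}\|$ from $\operatorname{span}(g_k,d_k)$ is $O(\lambda^k+t)$. As $g_{k+1}\perp d_k$,
$$\omega_{k+1}^2=\frac{1-(\psi_k')^2}{1+X_k}=\frac1{1+X_k}+O(\lambda^k+t^2).$$
Insert this in (12) and put $\xi_k=X_k-q$. For $1\le k\le M$ we obtain
$$\log\frac q{r_{k+1}}=\log C_k+\log\frac{X_{k-1}}q+\log\frac{1+X_k}{1+q}+O(\lambda^k+t^2),\tag{23}$$
$$\xi_{k-1}+a\xi_k+b\xi_{k+1}=(1-C_k)X_{k-1}+O(\xi_k^2+\xi_{k+1}^2+\lambda^k+t^2).\tag{24}$$

Next we show that $X_k$ is close to $q$ in the middle of the run. There is no restart, so every $r_k$ is below $q$. By (18) and (22), $\log(V_M/V_0)=O(1)$. Therefore (11) gives
$$\sum_{k=1}^M\log(q/r_{k+1})=O(1),$$
with all terms positive. We also have $\big|\log\frac{1+X_k}{1+q}\big|\le\lambda\big|\log\frac{X_k}q\big|$. Solving (23) for $\log(X_{k-1}/q)$ and summing absolute values shows that $\sum|\xi_k|=O(1)$. Lemma 5 now applies to (24), with $\gamma_k=O(|\xi_k|+|\xi_{k+1}|)$, and gives
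$$\xi_k=O(t+\lambda^k+\lambda^{M-k}).$$
For large $K_0$ we have $\lambda^{M/4}\le t^2$. Thus $\xi_k=O(t)$ for $M/4\le k\le3M/4$.

Finally, sum (23) and (24) over $M/3\le k\le2M/3$, and put $S=\sum(1-C_k)$ over this range. Using $Mt\le1$, we find
$$0<-S+(q^{-1}+q^2)\sum\xi_k+O(t),\qquad (1+a+b)\sum\xi_k=qS+O(t).$$
Since $1+q^3<1.5$ and $1+a+b>2.4$, these relations imply $S=O(t)$. However, $\|d_k-sd_{k-1}\|^2\ge m_k$ for every real $s$, so
$$1-C_k=\min_s\frac{(d_k-sd_{k-1})^TA(d_k-sd_{k-1})}{d_k^TAd_k}\ge\frac{\mu m_k}{L\|d_k\|^2}\ge\frac{ct}\chi.$$
Hence $S\ge cK_0t$, which is a contradiction for large $K_0$. □

## 4 Slow test problems

We now construct problems on which the Powell ratio $r_k$ never exceeds $q+O(1/\kappa)$. The relevant recursion for $X_k$ is unstable in forward time. We therefore solve it backward, as in the Lyapunov–Perron construction of stable manifolds. A fixed point argument then joins the solution to the standard start $d_0=-g_0$.

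### 4.1 A backward recursion

**Lemma 6.** *Let $M\ge5$, $0<z_4\le0.62$, $0<z_{k+1}\le0.6z_k$ for $k\ge4$, and $|e_k|\le\bar e$. Define*
$$Y_M=Y_{M+1}=q,\qquad Y_{k-1}=F(Y_k,Y_{k+1},z_k)+e_k\quad(k=M,\dots,4).$$
*If $\bar e$ is below a suitable absolute constant, then*
$$0.625-K\bar e\le Y_3\le0.838+K\bar e,$$
$$-0.1z_k-K\bar e\le Y_k-q\le0.08z_k+K\bar e\qquad(4\le k\le M+1).$$

*Proof.* Differentiation gives
$$-F_x=\frac1{2x}\Big[\frac{WR}{1+x}+W(1-W^2)(R-2W)\Big],\qquad -F_y=\frac{WR}{2y}.$$
For $y\le1$ and $0\le z<1$ we have $R\ge2W$. In this region $F$ decreases in $x$ and in $y$, and $F(x,y,z)\le F(x,y,0)$. We use three estimates.

(i) For $x,y\in[q,1]$ we have $W\le q$, $R\le1+q$ and $W(1-W^2)\le0.385$. Hence
$$-F_x\le\frac{W+0.385(1+q-2W)}{2q}\le0.57,\qquad -F_y\le0.88.$$

(ii) For $z=0$ and $(x,y)\in[0.69,q]\times[0.71,q]$,
$$-F_x=\frac1{2x\sqrt{xy}}-\frac1{(1+x)^2}\le0.72,\qquad -F_y=\frac1{2y\sqrt{xy}}\le1.01.$$

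(iii) We have $F(q,q,z)=q-\phi(z)$, where $\phi(z)=(q-W(q,z))(1-W(q,z))$. Both factors are nonnegative, increasing and convex on $[0,1]$. So $\phi$ is increasing and convex, with $\phi(0)=0$. Direct evaluation gives $\phi(0.372)<0.027$ and $\phi(0.62)<0.075$.

First let $\bar e=0$, and assume the bounds at $k$ and $k+1$, where $k\ge4$. By monotonicity and (i)–(iii),
$$Y_{k-1}-q\le0.1(0.72+0.6\cdot1.01)z_k\le0.133z_k,$$
$$q-Y_{k-1}\le0.08(0.57+0.6\cdot0.88)z_k+\phi(z_k)\le0.088z_k+\phi(z_k).$$
For $k\ge5$ we have $z_k\le0.372$, so $\phi(z_k)\le0.073z_k$. The two right sides are then at most $0.08z_{k-1}$ and $0.1z_{k-1}$. For $k=4$ the same inequalities give $0.625\le Y_3\le0.838$. This proves the lemma for $\bar e=0$. Call that solution $Y^0$.

In general put $\xi_k=Y_k-Y_k^0$, so that $\xi_M=\xi_{M+1}=0$. As long as $|\xi_k|,|\xi_{k+1}|\le0.1$, the mean value theorem gives
$$|\xi_{k-1}+a\xi_k+b\xi_{k+1}|\le K(z_k+|\xi_k|+|\xi_{k+1}|)(|\xi_k|+|\xi_{k+1}|)+\bar e.$$
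Here $\sum z_k\le2$. Downward induction with Lemma 5 gives $\xi_k=O(\bar e)$, because for small $\bar e$ this bound keeps $K(|\xi_k|+|\xi_{k+1}|)$ below $\gamma$. □

### 4.2 Problems in three variables

Let $p=(p_3,p_4)\in B=[0.62,0.84]\times[0.68,0.82]$. Define positive numbers $\Gamma,H,\bar r,\tau$ by
$$\Gamma=\frac{1+p_3}{p_3p_4},\qquad H=\frac{3(\Gamma-2)}4,$$
$$\Big(1+\frac1{\bar r}\Big)^2=\frac{\Gamma(\Gamma+1)}{2(\Gamma-2)p_3},\qquad \tau=\frac{\Gamma-2}{2\bar r(\Gamma+1)}.$$
On $B$ we have $\Gamma\in[2.6,3.9]$ and $(1+1/\bar r)^2\in[5.95,12.6]$. Hence $\bar r\in[0.39,0.7]$ and $\tau\in[0.1,0.5]$.

We write the Hessian in the factored tridiagonal form familiar from the relation between CG and the Lanczos process. For $\Lambda\ge1$, put
$$A=\Lambda w_0w_0^T+w_1w_1^T+\frac{H(1-\tau)}{9\tau}w_2w_2^T,\tag{25}$$
where
$$w_0=(1,-1/\sqrt2,0)^T,\qquad w_1=(0,1,-\sqrt H)^T,\qquad w_2=(0,0,1)^T.$$
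Choose $x_0$ so that $g_0=(1,0,0)^T$.

By Weyl's inequalities, $L=\frac32\Lambda+O(1)$ and the other two eigenvalues are $O(1)$. They are also bounded below, because $A$ increases with $\Lambda$ and $B$ is compact. So for large $\Lambda$, Assumption 2 holds with $\mu,\ell\asymp1$ and $\kappa\asymp\Lambda$.

In the next two lemmas the test (2) is switched off. By Lemmas 1 and 2, the run is then RMIL, and it does not terminate once $g_2\ne0$. All its quantities are continuous in $p$.

**Lemma 7.** *For problem (25), uniformly in $p\in B$ as $\Lambda\to\infty$,*
$$r_1=r_2=0,\qquad r_3=\bar r,\qquad X_3=p_3,\qquad X_4=p_4+O(\Lambda^{-1}),$$
$$r_4,\ \omega_4=O(\Lambda^{-1}),\qquad m_4\asymp1,\qquad L\alpha_3=\Gamma+1+O(\Lambda^{-1}).$$

*Proof.* The first three steps give
$$\alpha_0=1/\Lambda,\qquad g_1=(0,1/\sqrt2,0)^T,\qquad d_1=-g_1-\tfrac12g_0,$$
$$\alpha_1=1,\qquad g_2=(0,0,\sqrt{H/2})^T,\qquad d_2=-g_2+\tfrac23Hd_1,$$
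$$\alpha_2=9\tau/H,\qquad g_3=\tau(3g_1-2g_2).$$
Thus $m_3=\frac32\tau^2(\Gamma+1)$, $r_3=\tau H/m_3=\bar r$ and $\|d_2\|^2=H\Gamma/4$. Equation (7) then gives $X_3=p_3$.

The vector $d_3$ does not depend on $\Lambda$. Since $w_0^Td_2=0$, we have $w_0^Td_3=-w_0^Tg_3=3\tau/2$. Therefore
$$\Lambda\alpha_3=\tfrac23(\Gamma+1)+O(\Lambda^{-1}),\qquad g_4=g_3+\tau(\Gamma+1)w_0+O(\Lambda^{-1}).$$
It follows that $g_4^Tg_3=O(\Lambda^{-1})$ and $G_4=\Gamma+O(\Lambda^{-1})$. Now (8) gives the value of $X_4$. □

**Lemma 8.** *For every sufficiently large $\Lambda$ there is $p\in B$ such that, for all $k\ge1$,*
$$r_k\le q-c2^{-k}+K/\Lambda,\qquad E_k\ge c(1-K/\Lambda)^kE_0.\tag{26}$$

*Proof.* The conditions (26) are closed in $p$, and $B$ is compact. It therefore suffices to satisfy them for $k\le M$, with constants independent of $M\ge5$. Two absolute constants $K_1,K_2$ will be chosen below, and $\Lambda$ is large in terms of them.

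*Step 1: a fixed point.* Run the method with parameter $p$. Put $\bar X_3=X_3$. For $k\ge4$, let $\bar X_k$ be the point of $[0.68,0.82]$ nearest to $X_k$. Define
$$z_3=1,\qquad z_{k+1}=\frac{z_k}{1+\bar X_k}.$$
Let $e_k$ be the point of $[-K_1/\Lambda,K_1/\Lambda]$ nearest to $X_{k-1}-F(X_k,X_{k+1},z_k)$. These data satisfy the hypotheses of Lemma 6, and the resulting $Y_k$ are continuous in $p$. By Lemmas 6 and 7, the map
$$p\longmapsto(Y_3,\ Y_4+p_4-X_4)$$
sends $B$ into itself. Brouwer's theorem provides a fixed point. At this point $X_3=Y_3$ and $X_4=Y_4$.

*Step 2: the run follows the backward solution.* We prove by induction, for $4\le k\le M+1$, that
$$X_i=Y_i\ \ (3\le i\le k),\qquad L\alpha_{k-1}\le5,\qquad \omega_k=W(X_{k-1},\tilde z_{k-1})\tag{27}$$
for some $\tilde z_{k-1}$ with $|\tilde z_{k-1}-z_{k-1}|\le K_2/\Lambda$. Lemma 7 and Step 1 give the case $k=4$.

Assume (27) for some $k\le M$. By Lemma 6, $X_{k-1}=\bar X_{k-1}$ and $X_k=\bar X_k$, and both lie in $[0.62,0.84]$. In the rest of this step, $\approx$ means equality up to $O(\Lambda^{-1})$, with a constant independent of $K_1$ and $K_2$.

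By (9), $L\alpha_k\le7$. So (13) and (14) give $\sigma_{k-1},\sigma_k\approx0$ and $C_k\approx1$. By (15) and (8),
$$L\alpha_{k-1}\approx(1+r_k)^2G_k+1-\omega_k^2=\frac{1+X_{k-1}}{X_{k-1}X_k}+1-\omega_k^2.$$
Put $Q=X_kX_{k-1}(1+X_{k-1})(1-\omega_k^2)$, which lies in $[0,1.3]$. Then (9) gives
$$L\alpha_k\approx(1+X_{k-1})^2+Q\le4.7,$$
so $L\alpha_k\le5$. On the other hand, (15) and (10) give $L\alpha_k\approx1+G_{k+1}+2X_{k-1}$. Hence
$$G_{k+1}\approx X_{k-1}^2+Q.\tag{28}$$
Now use $1-\omega_k^2=X_{k-1}/(1+X_{k-1}-\tilde z_{k-1})$ to obtain
$$\frac1{\omega_{k+1}^2}=\frac{G_{k+1}}{C_k^2X_{k-1}^2}\approx1+\frac{X_k}{1-\tilde z_{k-1}/(1+X_{k-1})}.$$
Since $W(x,z)^{-2}=1+x/(1-z)$, this means that $\omega_{k+1}=W(X_k,\tilde z_k)$ with $\tilde z_k\approx\tilde z_{k-1}/(1+X_{k-1})$. Therefore
$$|\tilde z_k-z_k|\le(0.62K_2+K)/\Lambda\le K_2/\Lambda$$
for a suitable choice of $K_2$.

By (12), $C_kX_{k-1}=F(X_k,X_{k+1},\tilde z_k)$. Moreover $z_k\le0.62$, and $R(X_k,X_{k+1})=\sqrt{G_{k+1}}+\omega_{k+1}$ is bounded by (28). Hence
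$$|X_{k-1}-F(X_k,X_{k+1},z_k)|\le K(1+K_2)/\Lambda.$$
Choose $K_1=K(1+K_2)$. Then the truncation in the definition of $e_k$ is inactive, and so
$$F(X_k,X_{k+1},z_k)=X_{k-1}-e_k=F(X_k,Y_{k+1},z_k).$$
The function $F$ is strictly decreasing in its second argument on $(0,\infty)$. Thus $X_{k+1}=Y_{k+1}$, which completes the induction.

*Step 3: the Powell ratios.* For $4\le k\le M$, equation (12) gives
$$\frac1{r_{k+1}}=X_{k-1}\frac{1+X_k-z_k}{1-z_k}+O(\Lambda^{-1}).$$
For $k=4$ the main term is $X_3+X_4(1+X_3)\ge1.7$. For $k\ge5$ we have $z_{k-1}\le1.82z_k$. By Lemma 6, up to $O(\Lambda^{-1})$ the main term is then at least
$$\frac{(q-0.182z_k)(1+q-1.1z_k)}{1-z_k}\ge q(1+q)\frac{1-0.88z_k}{1-z_k}\ge\frac{1+0.12z_k}{q}.$$
Since $z_k\ge2^{-k}$, these estimates and Lemma 7 prove the first part of (26).

*Step 4: the decrease of $f$.* Let $4\le k\le M$. By (27), the sine of the angle between $g_k$ and $g_{k+1}$ is at least $0.6$. Hence $\|u_i\|\ge0.3\|g_i\|$ for $i=k$ or $i=k+1$. By (28), $G_{k+1}\ge1/3$, so
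$$E_k\ge\max\{\|u_k\|^2,\|u_{k+1}\|^2\}/\ell\ge cm_k.$$
Consequently $\Delta_k\le5m_k/L\le KE_k/\Lambda$. Also $E_4\ge cm_4$, where $m_4\asymp1$, and $E_0\le1/\mu=O(1)$. This proves the second part of (26). □

**Theorem 2.** *There are absolute constants $\chi_0,\varepsilon_0,c,K>0$ with the following property. For every sufficiently large $\Lambda$ there is a problem (P) in three variables, satisfying Assumption 2 with $\chi\le\chi_0$ and $\kappa\asymp\Lambda$, and an initial point such that, for all $0<\varepsilon\le\varepsilon_0$:*

1. *CR($q$) with exact line searches has $N(\varepsilon)\ge c\log\kappa$.*
2. *If $\nu\ge q+K/\Lambda$, then CR($\nu$) with exact line searches never satisfies the test (2), and $N(\varepsilon)\ge c\kappa\log(1/\varepsilon)$.*

*Proof.* Take the problem of Lemma 8. CR($\nu$) follows the run of that lemma until the first index with $r_k\ge\nu$. By (26), there is no such index if $\nu\ge q+K/\Lambda$. If $\nu=q$, there is none below $\log_2\Lambda-O(1)$. The bound on $E_k$ in (26) now gives both statements. □

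## 5 Conclusion

With exact line searches on a strictly convex quadratic, the hSM parameter plays no part in CR, and the restart test is all that separates the method from RMIL. When the Hessian has one outlying large eigenvalue, the test gives an iteration bound independent of that eigenvalue exactly when $\nu^3+\nu^2<1$. For a fixed small accuracy and a fixed, sufficiently large bound on $\chi$, Theorems 1 and 2 give the worst-case orders $1$, $\log\kappa$ and $\kappa$ below, at and above the threshold. The published value $\nu=0.2$ is well inside the safe range.

The absolute constants have not been optimized, and we do not claim that the dependence on $\chi$ or on $q-\nu$ is sharp. The results do not cover inexact line searches, nonquadratic objectives or several distinct outliers.
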